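# Elliptical Wishart distributions in large dimension: optimal shrinkage for the Fisher–Rao distance and the attainable error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the dimension $p$, the smallest Fisher–Rao error with which the center of $K$ Wishart or $t$-Wishart matrices can be estimated. It is the error of an oracle that keeps the eigenvectors of a pooled Gaussian sample and chooses the eigenvalues knowing the true center. A polynomial-time estimator is shown to match this oracle up to a fraction $Ce^{-c\sqrt{\log p}}$ of the intrinsic Cramér–Rao bound. The result is uniform over all centers, whatever their spectrum, over all $K\ge1$, and over all degrees of freedom $n\ge(1+\theta)p$. The upper bound extends to general Elliptical Wishart distributions. The case $K=1$ gives asymptotically optimal nonlinear shrinkage of a Gaussian sample covariance matrix for the affine-invariant distance.

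## 1. Introduction

The affine-invariant, or Fisher–Rao, distance is a standard measure of error for covariance matrices in signal processing and machine learning. Its usual benchmark is the intrinsic Cramér–Rao bound of Smith [1]. For $K$ Elliptical Wishart matrices of size $p$, Ayadi, Bouchard and Pascal [2] obtain the bound $p(p+1)/(2K)$. They show that the maximum likelihood estimator (MLE) reaches it when $K\to\infty$ with $p$ fixed. This bound concerns unbiased estimators, however, and in large dimension shrinkage can go well below it [3].

Optimal shrinkage goes back to Stein [4]. It is now understood for the Frobenius, Stein, log-Euclidean and several other losses [5–9], and for finite-rank spiked models [10]. The general-spectrum results rely on an explicit oracle, built from quadratic forms $u_i^\top f(G)u_i$ in the sample eigenvectors, and they assume a bounded population spectrum. The Fisher–Rao oracle instead solves $p$ coupled nonlinear equations.

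Tiomoko, Bouchard, Ginolhac and Couillet [3] proposed to minimize a random matrix estimate of the Fisher–Rao distance. As they point out, that estimate ceases to be valid once the iterate depends on the data, and [11] addresses this with an empirical stopping rule. To our knowledge, no estimator has been proved to reach the Fisher–Rao oracle for general spectra, even with Gaussian data and bounded eigenvalues.

The aim of this paper is to find the attainable error and an estimator that attains it. The contributions are the following.

- **An estimator that matches the Fisher–Rao oracle at every center** (Theorem 1). Its shape does not use the density generator.
- **A matching lower bound** for scale mixtures of Wishart distributions. To leading order, the estimator is thus at least as good as the MLE, the Fréchet mean and every other orthogonally equivariant estimator.
- **A regularity theory for the best equivariant estimator** (Propositions 3 and 4). It replaces the missing closed form and requires no limiting spectral distribution.
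- **An exact criterion** for the intrinsic Cramér–Rao bound to be the true limit when $p\to\infty$ and $p/(nK)\to0$ (Proposition 5).

Several ingredients are borrowed. Sample splitting for shrinkage is used by Lam [12], and unbiased estimation of polynomials of a covariance by Kong and Valiant [13]. Regenerating samples from a Wishart matrix appears in [14]. Proposition 3 is an inequality of van Trees type, in the spirit of [15, 16]. The Bayes rule on an orthogonal orbit is a classical benchmark; see [17] for a recent use.

The results are theoretical. The remainder decays slowly, and we claim no practical gain at moderate $p$. All proofs are in the supplementary materials that follow Section 4.

## 2. Elliptical Wishart distributions

This section recalls the model and the geometrical facts used later. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\mathcal S_p^{++}$ is the set of symmetric positive definite matrices.

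### 2.1. Statistical model

**Definition 1 (Elliptical Wishart distributions [2, 18]).** A matrix $S$ follows $\mathcal{EW}(G,n,h)$, with center $G\in\mathcal S_p^{++}$, if
$$S=\mathcal Q\,G^{1/2}ZZ^\top G^{1/2}/\|Z\|_F^2 .$$
Here $Z\in\mathbb R^{p\times n}$ is standard Gaussian, and $\mathcal Q>0$ is independent of $Z$ with density proportional to $h(t)t^{np/2-1}$. The distribution is a *scale mixture* if it is that of $\tau S'$, where $S'\sim\mathcal W(G,n)$ is Wishart and $\tau>0$ is independent of $S'$, with a law free of $G$.

The Wishart ($\tau=1$) and $t$-Wishart ($\tau=\nu/\chi^2_\nu$) distributions are scale mixtures. We observe independent $S_1,\dots,S_K\sim\mathcal{EW}(G,n,h)$.

**Assumption 1.** For a fixed $\theta>0$, one has $n\ge(1+\theta)p$, and $p$ exceeds a constant depending on $\theta$.

This assumption holds throughout. The constants $C,c>0$ depend only on $\theta$ and may change from line to line. We set
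$$N=nK,\qquad \omega=\sqrt{p/N},\qquad \rho=\omega\sqrt p,\qquad b=-3\log(1-\omega),$$
$$J=\lceil\sqrt{\log p}\,\rceil,\qquad m=\lfloor ne^{-J/2}\rfloor,\qquad \mu=J^2e^{-J/2}.$$
Thus $\omega$ and $\rho$ are the sizes of the sampling error in operator and Frobenius norm, and $3\omega\le b\le C\omega$.

### 2.2. Fisher information geometry

Let $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. The Fisher–Rao distance of the model is [2]
$$\delta^2(A,G)=\alpha\,d^2(A,G)+\beta\log^2\det(G^{-1}A),$$
where $\alpha$ and $\beta$ depend on $h,n,p$. Separating shape and scale gives
$$\delta^2(A,G)=\alpha\min_{a>0}d^2(aA,G)+(\alpha/p+\beta)\log^2\det(G^{-1}A).\tag{1}$$

**Assumption 2.** The numbers $\alpha$, $\alpha+p\beta$ and $v_h=(\alpha/p+\beta)\operatorname{var}(\log\det S_1)$ are positive and finite.

For the Wishart distribution, $\alpha=n/2$ and $\beta=0$. For the $t$-Wishart distribution,
$$\alpha=\frac n2\,\frac{\nu+np}{\nu+np+2},\qquad \alpha+p\beta=\frac{n\nu}{2(\nu+np+2)}.$$

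We use three standard facts; see [19, 20].

**(G1)** The distance $d$ is invariant under congruence and inversion, and
$$\|\log A-\log B\|_F\le d(A,B)\le\max(\|A^{-1}\|,\|B^{-1}\|)\,\|A-B\|_F .$$

**(G2)** The function $d(\cdot,B)$ is geodesically convex. Let $L=\log(A^{1/2}B^{-1}A^{1/2})$. The differential of $\frac12d^2(\cdot,B)$ at $A$ is $\xi\mapsto\operatorname{tr}(LA^{-1/2}\xi A^{-1/2})$. Its Riemannian Hessian has eigenvalues $x\coth x$, where $x$ ranges over the half-differences of eigenvalues of $L$. They lie in $[1,1+\|L\|]$.

**(G3)** Since the logarithm is operator monotone, $\|\log(e^{H/2}Me^{H/2})-H\|\le\|\log M\|$ for symmetric $H$ and $M\in\mathcal S_p^{++}$.

Given an eigendecomposition $S=U\operatorname{diag}(e^t)U^\top$, the matrices obtained by modifying the eigenvalues form the set
$$\mathcal F(S)=\{U\operatorname{diag}(e^{t+r})U^\top:\ r\in\mathbb R^p\}.$$
It is totally geodesic, and $r$ is an isometric coordinate on it.

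**Definition 2 (Fisher–Rao oracle).** The oracle is the point of $\mathcal F(S)$ closest to $G$. Its risk is
$$\mathcal R_N(G)=\mathbb E\Big[\min_{A\in\mathcal F(S)}d^2(A,G)\Big],\qquad S\sim\mathcal W(G,N).$$

## 3. Shrinkage estimator and convergence analysis

The estimator is a gradient descent on $\mathcal F(S)$ in which every gradient is estimated from fresh data. We first describe the descent, and then obtain its inputs from Elliptical Wishart matrices.

### 3.1. Descent towards the oracle

By (G2), the gradient is the diagonal of a matrix logarithm. Only a vanishing fraction of the data can be set aside, so the available covariance estimates may be singular and their logarithm cannot be used. Algorithm 1 instead estimates each term of a power series without bias.

> **Algorithm 1: descent on the eigenvalues**
>
> **Input:** $S=U\operatorname{diag}(e^t)U^\top$ and symmetric matrices $C_{s,j}$, $1\le s,j\le J$.
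>
> Set $r=0$. For $s=1,\dots,J$:
>
> 1. Set $T=\operatorname{diag}(e^{-(t+r)/2})U^\top$ and $E_j=I-TC_{s,j}T^\top/\cosh(2b)$.
> 2. Let $\hat g$ be the diagonal of $\log(\cosh 2b)\,I-\sum_{j=1}^J j^{-1}E_1\cdots E_j$.
> 3. Replace $r$ by $r+\hat g/(1+2b)$, and clip each coordinate to $[-b,b]$.
>
> **Return:** $\widehat G_0=U\operatorname{diag}(e^{t+r})U^\top$.

Its convergence is given in Proposition 1.

**Proposition 1 (Convergence of the descent).** Fix $S,\Gamma\in\mathcal S_p^{++}$ with $\|\log(S^{-1/2}\Gamma S^{-1/2})\|\le b$. Suppose that the $C_{s,j}$ are independent with mean $\Gamma$, and that for all vectors $x,y$,
$$\operatorname{var}(x^\top C_{s,j}\,y)\le \frac{C}{mK}(x^\top\Gamma x)(y^\top\Gamma y).$$
If $A^\star$ is the point of $\mathcal F(S)$ closest to $\Gamma$, then $\mathbb E[d^2(\widehat G_0,A^\star)]\le C\rho^2e^{-cJ}$.

### 3.2. Estimator of the center

> **Algorithm 2: Elliptical Wishart shrinkage estimator**
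>
> **Input:** $S_1,\dots,S_K$. Set $n_0=n-J^2m$ and $\gamma=\Gamma_p(\frac{n_0}2-\frac1p)/(2\Gamma_p(\frac{n_0}2))$, where $\Gamma_p$ is the multivariate Gamma function.
>
> 1. Draw independent uniform $V_k\in\mathbb R^{p\times n}$ with orthonormal rows. Set $X_k=S_k^{1/2}V_k$, and let $X_k^0$ denote its first $n_0$ columns.
> 2. Divide $X_k$ by $\big(\gamma\det(X_k^0X_k^{0\top})^{1/p}\big)^{1/2}$.
> 3. Set $S_0=\sum_kX_k^0X_k^{0\top}/\big(K(n_0-2/p)\big)$.
> 4. Split the remaining columns into $J^2$ groups, each with $m$ columns from every $X_k$. Let $C_{s,j}$ be the average of $xx^\top$ over the columns $x$ of group $(s,j)$.
> 5. Compute $\widehat G_0$ from $S_0$ and the $C_{s,j}$ with Algorithm 1.
>
> **Return:** the multiple $\widehat G$ of $\widehat G_0$ such that $\log\det\widehat G=\frac1K\sum_k\log\det S_k-\mathbb E_{G=I}[\log\det S_1]$.

The cost is $O(Np^2+p^3\log p)$ operations, and $h$ enters only in the last line. Proposition 2 shows that $S_0$ is close to a Gaussian sample covariance matrix.

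**Proposition 2 (Removal of the generator).** Let $\det G=1$. After step 2, one can write $X_k=\sqrt{w_k}\,G^{1/2}Z_k$, where the $Z_k$ are independent standard Gaussian matrices and $w_k$ depends only on the first $n_0$ columns $Z_k^0$. Set
$$W_0=G^{-1/2}S_0G^{-1/2},\qquad W_1=\frac1{Kn_0}\sum_kZ_k^0Z_k^{0\top},\qquad \bar w=\frac1K\sum_kw_k.$$
Then $\mathbb E\|W_0-W_1\|_F^2\le C/N$ and $\mathbb E[d^4(S_0,G)]\le C\rho^4$. Moreover, the event
$$\mathcal E_0=\Big\{\|\log W_0\|\le\tfrac78b,\quad |\log\bar w|\le\omega p^{-1/4},\quad \tfrac1K\textstyle\sum_kw_k^2\le2\Big\}$$
has probability at least $1-Cp^{-1/2}$.

## 4. Performance analysis

Section 3 shows that the estimator reaches the oracle of a slightly reduced sample. The main difficulty is to compare this with the full sample, because removing a small fraction of the data can completely change individual eigenvectors. We resolve it by proving that the best equivariant estimator treats nearby eigenvalues alike.

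### 4.1. Regularity of the best equivariant estimator

Let $N\le N'\le2N$ and $S=U\Lambda U^\top\sim\mathcal W(G,N')/N'$, where the columns of $U$ receive independent random signs. Set $A=U^\top G^{-1}U$, and let $D$ be the unique minimizer of $\mathbb E[d^2(\cdot,A^{-1})\mid\Lambda]$. By sign symmetry, $D$ is diagonal. Define
$$\widehat G_B=UDU^\top,\qquad \mathcal B_{N'}(G)=\mathbb E[d^2(\widehat G_B,G)].$$

Given $\Lambda$, the matrix $U$ has density proportional to $\exp(-\frac{N'}2\operatorname{tr}\Lambda A)$ with respect to Haar measure. Now let the center be $OGO^\top$, with $O$ uniform on the orthogonal group. The posterior law of $O^\top U$ given $S$ has that same density. Hence $\widehat G_B$ is the Bayes rule, and $\mathcal B_{N'}(G)$ is the least average risk of any estimator over the orbit of $G$. Since $\widehat G_B\in\mathcal F(S)$,
$$\mathcal R_{N'}(G)\le\mathcal B_{N'}(G).\tag{2}$$

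The variations of $D$ are controlled by Proposition 3.

**Proposition 3 (Information inequality along the orbit).** Let $L=\log(D^{1/2}AD^{1/2})$ and $\varphi_i=\mathbb E[A_{ii}\mid\Lambda]$. For $i\ne j$, one has $(\lambda_i-\lambda_j)(\varphi_j-\varphi_i)\ge0$ and
$$\log^2(D_{ii}/D_{jj})\le N'(\lambda_i-\lambda_j)(\varphi_j-\varphi_i)\,\mathbb E[L_{ij}^2\mid\Lambda].$$

This inequality is informative where the eigenvalues are dense. A symmetrization argument handles the rest of the spectrum, which yields Proposition 4.

**Proposition 4 (Step functions are nearly optimal).** Let $1/\varepsilon$ be an integer with $p^{-1/3}\le\varepsilon\le1/2$. Cut the real line into *windows* of length $\varepsilon^9\omega$, translated by an independent shift uniform on $[0,\varepsilon^{-4}\omega)$. For every $G$, there exist:

- an event $\mathcal E$, independent of the shift and of probability at least $1-Cp^{-1/2}$, on which $\|\log(G^{-1/2}SG^{-1/2})\|\le b$;
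- a random function $g$, constant on each window, with $|g|\le C\omega$;

such that
$$\mathbb E\Big[\big(d(Se^{g(\log S)},G)-d(\widehat G_B,G)\big)_+\mathbf 1_{\mathcal E}\Big]\le C\varepsilon\rho .$$

### 4.2. Intrinsic optimality

We can now state the main result.

**Theorem 1 (Attainable Fisher–Rao error).** Under Assumptions 1 and 2, the following holds for every $K\ge1$ and every $G\in\mathcal S_p^{++}$.

(i) The estimator of Algorithm 2 satisfies
$$\mathbb E[\delta^2(\widehat G,G)]\le\alpha\mathcal R_N(G)+C\alpha\frac{p^2}Ne^{-c\sqrt{\log p}}+\frac{v_h}K .$$

(ii) If the distribution is a scale mixture, then every estimator $\widetilde G$, even one that knows the eigenvalues of $G$, satisfies
$$\sup_{O^\top O=I}\ \mathbb E_{OGO^\top}[\delta^2(\widetilde G,OGO^\top)]\ge\alpha\mathcal R_N(G).$$

For the two distributions studied in [2], the remainder is negligible compared with the intrinsic Cramér–Rao bound.

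**Corollary 1 (Wishart and $t$-Wishart distributions).** Consider the Wishart distribution, or the $t$-Wishart distribution with $\nu\ge1$. For every orthogonally equivariant estimator $\widetilde G$ and every $G$,
$$\mathbb E[\delta^2(\widehat G,G)]\le\mathbb E[\delta^2(\widetilde G,G)]+Ce^{-c\sqrt{\log p}}\,\frac{p(p+1)}{2K}.$$
Up to the same remainder, $\widehat G$ is minimax over every orthogonally invariant set of centers.

Averaging out the randomization gives a nonlinear shrinkage estimator in the usual sense.

**Corollary 2 (Optimal nonlinear shrinkage).** Let $K=1$ and $S\sim\mathcal W(G,n)$, and let $A^\star$ be the oracle. Let $\check G$ be the Fréchet mean of the law of $\widehat G$ given $S$. Then $\check G\in\mathcal F(S)$ and
$$\sup_{G\in\mathcal S_p^{++}}\mathbb E[d^2(\check G,A^\star)]\le C\frac{p^2}ne^{-c\sqrt{\log p}}.$$

### 4.3. Comparison with the intrinsic Cramér–Rao bound

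For the distributions of Corollary 1, the intrinsic Cramér–Rao bound is equivalent to $\alpha\rho^2$ as $p\to\infty$. Proposition 5 says when it agrees with the attainable error $\alpha\mathcal R_N(G)$.

**Proposition 5 (Sharpness of the intrinsic Cramér–Rao bound).** Let $p\to\infty$ and $p/N\to0$, along any sequence of centers. Then $\limsup\mathcal R_N(G)/\rho^2\le1$. The ratio tends to $1$ if and only if the largest number of eigenvalues of $\log G$ in an interval of length $\sqrt{p/N}$ is $o(p)$.

## Supplementary materials

### A. Preliminary results

Let $W\sim\mathcal W(I,n')/n'$ with $n'\ge(1+\theta/2)p$. The eigenvalues of $W^{1/2}$ lie within $(1+u)\sqrt{p/n'}$ of $1$ with probability at least $1-2e^{-pu^2/2}$ [21]. Also, $\mathbb P(\|W^{-1}\|^{1/2}>Cu)\le u^{-(n'-p+1)}$ for $u\ge1$ [22, Proposition 10.4]. Hence, for each fixed $q$,
$$\mathbb E\|W-I\|^q\le C(p/n')^{q/2},\qquad \mathbb E\|W^{-1}\|^q\le C.\tag{3}$$
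If moreover $n'\ge(1-\mu)N$, the choice $u=p^{-1/4}$ gives
$$\mathbb P(\|\log W\|>3b/4)\le2e^{-\sqrt p/2}.\tag{4}$$

Write $W=R^\top R$ with $R$ upper triangular and positive on the diagonal. By Bartlett's decomposition, the entries of $R$ are independent, with $n'R_{ii}^2\sim\chi^2_{n'-i+1}$ and $R_{ij}\sim\mathcal N(0,1/n')$ for $i<j$.

The first lemma provides coordinates in which no constant depends on the condition number of $G$.

**Lemma A.** Let $G=\operatorname{diag}(e^{x_i})$ with $x_1\ge\dots\ge x_p$. For $W=R^\top R\in\mathcal S_p^{++}$ in Cholesky form, set $S=G^{1/2}WG^{1/2}=U\operatorname{diag}(e^t)U^\top$ and $\Theta(R)=\log(RGR^\top)$.

(a) There is an orthogonal $V$ with $\Theta(R)=V\operatorname{diag}(t)V^\top$ such that, for $H=V\operatorname{diag}(r)V^\top$,
$$d\big(U\operatorname{diag}(e^{t+r})U^\top,G\big)=d(e^{-H},RR^\top).$$
Moreover, $M:=\operatorname{diag}(e^{t/2})U^\top G^{-1}U\operatorname{diag}(e^{t/2})$ equals $V^\top RR^\top V$.

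(b) If $\|\log W\|\le b$ and $\|\log W'\|\le b$, then $\|R-R'\|_F\le C\|W-W'\|_F$ and
$$\|\Theta(R)-\Theta(R')\|_F^2\le C\sum_{i\le j}e^{-|x_i-x_j|}(R_{ij}-R'_{ij})^2 .$$

*Proof.* (a) The matrix $V=RG^{1/2}U\operatorname{diag}(e^{-t/2})$ is orthogonal and diagonalizes $RGR^\top$. It satisfies $U\operatorname{diag}(e^{t/2})=G^{1/2}R^\top V$. Both identities follow, using (G1).

(b) Along the segment from $W$ to $W'$, the matrix $E=\dot RR^{-1}$ is triangular and $E+E^\top=R^{-\top}\dot WR^{-1}$. Since $\|E\|_F\le\|E+E^\top\|_F$, the first bound follows.

For the second, let $\widetilde R=G^{-1/2}RG^{1/2}$. By triangularity, $\widetilde R$ and $\widetilde R^{-1}$ are the entrywise products of $R$ and $R^{-1}$ with the matrix $(e^{-|x_i-x_j|/2})_{ij}$. This matrix is positive semidefinite with unit diagonal, so Schur's inequality gives $\|\widetilde R^{\pm1}\|\le\|R^{\pm1}\|\le C$. Since $RGR^\top=G^{1/2}\widetilde R\widetilde R^\top G^{1/2}$, (G1) yields
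$$\|\Theta(R)-\Theta(R')\|_F\le d(\widetilde R\widetilde R^\top,\widetilde R'\widetilde R'^\top)\le C\|\widetilde R-\widetilde R'\|_F.\qquad\square$$

**Lemma B.** Cut the line into intervals of length $l$ with a uniform shift. Let $P_z$ and $P'_z$ be the corresponding spectral projectors of symmetric matrices $Y$ and $Y'$, and let $\zeta^2=\sum_z\|P_z-P'_z\|_F^2$. Then
$$\mathbb E[\zeta^2]\le2\sqrt p\,\|Y-Y'\|_F/l .$$
For every $g$ constant on the intervals, $\|g(Y)-g(Y')\|_F\le\sqrt2\,\zeta\sup|g|$.

*Proof.* Let $(y_i,u_i)$ and $(y'_j,u'_j)$ be the eigenpairs. The weights $\pi_{ij}=(u_i^\top u'_j)^2$ have total mass $p$, and for any function $f$,
$$\|f(Y)-f(Y')\|_F^2=\sum_{i,j}\pi_{ij}\big(f(y_i)-f(y'_j)\big)^2 .$$
The mass of the pairs lying in different intervals is $\zeta^2/2$, which gives the second claim. A pair is separated with probability at most $|y_i-y'_j|/l$. The Cauchy–Schwarz inequality then gives the first claim. $\square$

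### B. Proof of Proposition 1

Let $Y_r=T\Gamma T^\top$, with $T$ as in Algorithm 1. The point $A^\star$ corresponds to the minimizer $r^\star$ of $F(r)=\frac12\|\log Y_r\|_F^2$. By (G2), $\nabla F(r)=-\operatorname{diag}\log Y_r$. By (G3), $\|\log Y_r+\operatorname{diag}(r)\|\le b$. Hence $r^\star\in[-b,b]^p$, and $\|\log Y_r\|\le2b$ on this cube.

On the cube, the Hessian of $F$ therefore lies between $1$ and $1+2b$. The clipped update with the exact gradient fixes $r^\star$, and it is a contraction of ratio $2b/(1+2b)\le1-c$. Since $\|r^\star\|_2\le C\rho$ and each step uses fresh matrices, it suffices to prove that, for fixed $r$ in the cube,
$$\mathbb E\|\hat g-\operatorname{diag}\log Y_r\|_2^2\le C\rho^2e^{-cJ}.$$

*Bias.* The mean $\bar E=I-Y_r/\cosh 2b$ of $E_j$ satisfies $\|\bar E\|\le\tanh2b\le\min(C\omega,1-c)$. We have $\log Y_r=\log(\cosh2b)I-\sum_{j\ge1}\bar E^j/j$. By independence, the bias of $\hat g$ has norm at most $\sqrt p\sum_{j>J}\|\bar E\|^j\le C\rho e^{-cJ}$.

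*Variance.* For unit vectors $x,y$, one has $\operatorname{var}(x^\top E_jy)\le\kappa:=Ce^{J/2}/N$. Hence $\mathbb E\|E_jx\|_2^2\le1+p\kappa$. In the expansion
$$E_1\cdots E_j-\bar E^j=\sum_{i=1}^jE_1\cdots E_{i-1}(E_i-\bar E)\bar E^{j-i},$$
the terms are martingale differences. The variances of the $p$ diagonal entries thus sum to at most
$$jp\kappa(1+p\kappa)^{j-1}\le j\omega^2(Ce^{J/2})^j.$$
The total variance of $\hat g$ is at most $J^2\omega^2(Ce^{J/2})^J=\rho^2p^{-1/2+o(1)}$, which is enough. $\square$

### C. Proof of Proposition 2

The matrix $X=\sqrt{\mathcal Q}\,G^{1/2}Z/\|Z\|_F$ is invariant in law under right rotations. So $(XX^\top)^{-1/2}X$ is uniform and independent of $XX^\top$, and step 1 produces independent copies of $X$. Step 2 cancels the scalar factor and leaves
$$w_k=\det(Z_k^0Z_k^{0\top})^{-1/p}/\gamma .$$
Multiplying the density of $\mathcal W(I,n_0)$ by $w_k$ gives the density of $\mathcal W(I,n_0-2/p)$. Hence $\mathbb E w_k=1$ and $\mathbb E W_0=I$.

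The determinant is a product of $p$ independent chi-squared variables, each with at least $cn$ degrees of freedom. Thus $u\mapsto\log\mathbb E w_k^u$ has second derivative at most $C/(np)$ for $|u|\le cnp$. It vanishes at $0$ and $1$, so for each fixed $q$,
$$\mathbb E|w_k-1|^q\le C(np)^{-q/2},\qquad \mathbb E w_k^{-q}\le C .$$

The matrix $W_0-W_1$ is the average of the $K$ independent centered matrices
$$\Big(\frac{w_kn_0}{n_0-2/p}-1\Big)\frac{Z_k^0Z_k^{0\top}}{n_0}.$$
By (3), each has mean squared Frobenius norm at most $C/n$. So $\mathbb E\|W_0-W_1\|_F^2\le C/N=C\omega^2/p$. Similarly, $\mathbb E(\bar w-1)^2\le C\omega^2/p^2$. Markov's inequality and (4) give the probability of $\mathcal E_0$.

Finally, convexity of $W\mapsto\|W^{-1}\|$ and (3) give $\mathbb E\|W_0^{-1}\|^8\le C$. The Marcinkiewicz–Zygmund inequality in a Hilbert space gives $\mathbb E\|W_0-I\|_F^8\le CK^{-4}(p^2/n)^4=C\rho^8$. The fourth moment bound follows from (G1). $\square$

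### D. Proof of Proposition 3

All expectations are conditional on $\Lambda$. Let $\Omega=e_ie_j^\top-e_je_i^\top$, and let $\partial$ be the derivative along $U\mapsto Ue^{s\Omega}$. With $\Psi=\frac{N'}2\operatorname{tr}\Lambda A$, invariance of Haar measure gives $\mathbb E[\partial f]=\mathbb E[f\,\partial\Psi]$ for smooth $f$. The choice $f=\partial\Psi$ yields
$$\mathbb E[(\partial\Psi)^2]=\mathbb E[\partial^2\Psi]=N'(\lambda_i-\lambda_j)(\varphi_j-\varphi_i),\tag{5}$$
which proves the first claim.

Let $F=\frac12d^2(UDU^\top,G)$. Along the rotation, $F$ equals $\frac12d^2(D_s,A^{-1})$, where $D_s=e^{s\Omega}De^{-s\Omega}$. Set $\sigma=(D_{jj}-D_{ii})/\sqrt{D_{ii}D_{jj}}$. Then
$$D^{-1/2}\dot D_0D^{-1/2}=\sigma(e_ie_j^\top+e_je_i^\top),$$
so $\partial F=2\sigma L_{ij}$ by (G2).

The second derivative $\partial^2F$ is the sum of a Hessian term and a gradient term. The Hessian term is at least $2\sigma^2$. The gradient term pairs $L$ with the acceleration of $D_s$, which is deterministic. It has mean zero, because $\mathbb E L=0$ by optimality of $D$. Therefore
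$$2\sigma^2\le\mathbb E[\partial^2F]=2\sigma\,\mathbb E[L_{ij}\,\partial\Psi].$$
We conclude with the Cauchy–Schwarz inequality, (5) and $|\sigma|\ge|\log(D_{ii}/D_{jj})|$. $\square$

### E. Proof of Proposition 4

By orthogonal equivariance, we may take $G$ as in Lemma A, whose notation we keep. Write $\Theta=\Theta(R)$, $D=\operatorname{diag}(e^{t+r})$ and $H=V\operatorname{diag}(r)V^\top$.

**The event $\mathcal E$.** Let $y=\|\log W\|=\|\log M\|$. Call an entry $(i,j)$ *far* if $|x_i-x_j|>1/\varepsilon$, and *near* otherwise. Let $R'$ be $R$ with its far entries replaced by independent copies. Define
$$\mathcal E=\big\{y\le b,\quad \|\log(R'^\top R')\|\le b,\quad \mathbb E[(e^y-1)^2\mid\Lambda]\le(e^b-1)^2+\omega^2\big\}.$$
By (3) and (4), $\mathbb E[(e^y-1)^2\mathbf 1_{y>b}]\le C\omega^2e^{-\sqrt p/4}$. Markov's inequality shows that $\mathcal E$ has the required probability. We call an error *negligible* if the expectation of its size on $\mathcal E$ is at most $C\varepsilon\rho$. Matrix errors are measured in Frobenius norm.

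By (G3), $\|L-\operatorname{diag}(r)\|\le y$. Also $\mathbb E[L\mid\Lambda]=0$, and $\lambda_i\varphi_i=\mathbb E[M_{ii}\mid\Lambda]$ with $e^{-y}\le M_{ii}\le e^y$. Setting $f_i=-\log\varphi_i$, we obtain on $\mathcal E$
$$|r_i|\le C\omega,\qquad \mathbb E[\|L\|^2\mid\Lambda]\le C\omega^2,\qquad |f_i-t_i|\le C\omega.\tag{6}$$

For any square matrix $R$, let $[RR^\top]$ be $RR^\top$ with its eigenvalues clipped to $[e^{-b},e^b]$, and set
$$\Phi(R,H)=d(e^{-H},[RR^\top]).$$
On $\mathcal E$, clipping has no effect. Lemma A(a) thus gives $d(\widehat G_B,G)=\Phi(R,H)$ and $d(Se^{g(\log S)},G)=\Phi(R,g(\Theta))$.

For $\|H\|\le C$, the function $\Phi$ is $C$-Lipschitz in each argument. This follows from (G1), since $[RR^\top]$ is a block of a Lipschitz scalar function applied to $\left(\begin{smallmatrix}0&R\\R^\top&0\end{smallmatrix}\right)$.

Group the windows into *cells* of length $\varepsilon^{-4}\omega$, starting from the shift. A cell is *heavy* if it contains more than $\varepsilon^3p$ of the $x_i$, and *light* otherwise. There are at most $\varepsilon^{-3}$ heavy cells. Let $P_z$ and $\Pi_z$ be the spectral projectors of $\Theta$ and $\log G$ on cell $z$.

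**Step 1: heavy cells.** Let $\mathcal I$ be the set of indices $i$ for which $t_i$ lies in a given window, assumed nonempty. Let $\Delta_{\mathcal I}=\max_{\mathcal I}f-\min_{\mathcal I}f$. By Proposition 3 and (6), for $i,j\in\mathcal I$,
$$\log^2(D_{ii}/D_{jj})\le CN\varepsilon^9\omega\,\Delta_{\mathcal I}\,\mathbb E[L_{ij}^2\mid\Lambda].$$
Sum over $i,j\in\mathcal I$, divide by $2|\mathcal I|$, and use $\sum_jL_{ij}^2\le\|L\|^2$. If $\bar r_{\mathcal I}$ is the mean of $r$ over $\mathcal I$, this gives
$$\sum_{i\in\mathcal I}(r_i-\bar r_{\mathcal I})^2\le Cp\,\varepsilon^9\omega\,\Delta_{\mathcal I}+2|\mathcal I|\varepsilon^{18}\omega^2 .$$

By Proposition 3, $f_i$ is nondecreasing in $t_i$. With (6), the $\Delta_{\mathcal I}$ within one cell therefore sum to at most $C\varepsilon^{-4}\omega$. Let $g_1=\bar r_{\mathcal I}$ on the occupied windows of heavy cells, and $g_1=0$ elsewhere. On $\mathcal E$,
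$$\Big\|\sum_{z\text{ heavy}}P_zHP_z-g_1(\Theta)\Big\|_F^2\le C\varepsilon^{9-4-3}\rho^2=C\varepsilon^2\rho^2 .$$

**Step 2: change of projectors.** Lemma A(b) with $W'=I$ gives $\|\Theta-\log G\|_F\le C\rho$ on $\mathcal E$. By Lemma B, $\zeta^2=\sum_z\|P_z-\Pi_z\|_F^2$ satisfies $\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le C\varepsilon^4p$. So $\omega\zeta$ is negligible.

For any matrix $Y$ and any set of cells,
$$\Big\|\sum_z(P_zYP_z-\Pi_zY\Pi_z)\Big\|_F\le2\|Y\|\zeta.\tag{7}$$
Indeed, each term is $(P_z-\Pi_z)YP_z+\Pi_zY(P_z-\Pi_z)$, and each of these two families is pairwise orthogonal.

Let
$$\Pi=\sum_{z\text{ heavy}}\Pi_z,\qquad H_1=\Pi g_1(\Theta)\Pi,\qquad B=\sum_{z\text{ light}}\Pi_zH\Pi_z.$$
Lemma B, applied to the indicator of the heavy cells, shows that $H_1-g_1(\Theta)$ is negligible. Since $H=\sum_zP_zHP_z$, Step 1 and (7) show that $H-H_1-B$ is negligible.

It now suffices to find $g_2$, constant on cells and zero on heavy cells, with $|g_2|\le C\omega$ and
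$$\Phi\big(R,H_1+g_2(\log G)\big)\le\Phi(R,H_1+B)+\text{negligible}.\tag{8}$$
Indeed, $g_2(\log G)-g_2(\Theta)$ is negligible by Lemma B, so $g=g_1+g_2$ then proves the proposition.

**Step 3: light cells when $\omega\le\varepsilon$.** Take $g_2=0$. Let $X=RR^\top-I$ and $X_\ell=\sum_{z\text{ light}}\Pi_zX\Pi_z$. On $\mathcal E$, a Taylor expansion in operator norm gives, for $\|H'\|\le C\omega$,
$$\Phi(R,H')=\|H'+X\|_F+O(\omega\rho).\tag{9}$$
The matrix $H_1+X-X_\ell$ vanishes on the light diagonal blocks, where $B+X_\ell$ is supported. Hence
$$\|H_1+B+X\|_F\ge\|H_1+X\|_F-\|X_\ell\|_F .$$
Bartlett's decomposition gives $\mathbb E X_{ij}^2\le C/N+C\omega^4\mathbf 1_{i=j}$. The light blocks have at most $\varepsilon^3p^2$ entries in total, so
$$\mathbb E\|X_\ell\|_F^2\le C(\varepsilon^3+\omega^2)\rho^2.\tag{10}$$
This proves (8).

**Step 4: light cells when $\omega>\varepsilon$.** Let $\mathcal G$ be the group of block-diagonal orthogonal matrices that act as the identity on heavy blocks. Define $g_2$ by
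$$g_2(\log G)=\bar B:=\int_{\mathcal G}OBO^\top\,dO,$$
with $g_2=0$ on cells containing no $x_i$. The matrix $\bar B$ is scalar on each block.

We first remove the dependence of $\Theta$ on the far entries. By Lemma A(b),
$$\mathbb E[\|\Theta-\Theta(R')\|_F\mathbf 1_{\mathcal E}]\le Ce^{-1/(2\varepsilon)}\rho.$$
Let $H_1'=\Pi g_1(\Theta(R'))\Pi$. Lemma B for the windows holds uniformly over step functions, and $e^{-1/(2\varepsilon)}\varepsilon^{-9}\le C\varepsilon^2$. So $H_1-H_1'$ is negligible.

Next, form $R''$ from $R$ by two changes.

- Replace each light diagonal block by $(1-i_z/N')^{1/2}I$, where $i_z$ is its first index. For a block of size $p_z$, the mean squared change is at most $Cp_z^2/N$. These sum to at most $C\varepsilon^3\rho^2$.
- Replace each near entry whose row and column lie in different cells by a fresh independent copy. The shift separates a near pair with probability at most $\varepsilon^3/\omega\le\varepsilon^2$, so the mean squared change is at most $C\varepsilon^2\rho^2$.

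Thus $R-R''$ is negligible.

Now condition on $R'$ and the shift. The random entries of $R''$ are then independent $\mathcal N(0,1/N')$ variables. They fill all blocks above the diagonal, and the light diagonal blocks are scalar. Hence the conditional law of $R''$ is invariant under conjugation by $\mathcal G$. Let $\bar\Phi(\cdot)$ be the conditional mean of $\Phi(R'',\cdot)$.

Let $\mathcal H$ be the set of matrices $H_0+B_0$, where $H_0=\Pi g_0(\Theta(R'))\Pi$ with $|g_0|\le C\omega$, and $B_0$ is symmetric, supported on the light diagonal blocks, with $\|B_0\|\le C\omega$. Under the conditioning, this set is deterministic. It has diameter at most $C\rho$ and spans a space of dimension at most $p+\varepsilon^3p^2\le2\varepsilon^3p^2$. So it has an $\varepsilon\rho$-net with at most $(C/\varepsilon)^{2\varepsilon^3p^2}$ points.

By Gaussian concentration, $\Phi(R'',\cdot)-\bar\Phi$ is sub-Gaussian at each point, with variance proxy $C/N$. Therefore
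$$\mathbb E\sup_{\mathcal H}|\Phi(R'',\cdot)-\bar\Phi|\le C\varepsilon\rho+C\sqrt{\varepsilon^3p^2\log(C/\varepsilon)/N}\le C\varepsilon\rho.\tag{11}$$

Finally, fix $H_0+B_0\in\mathcal H$, and let $\bar B_0$ be the average of $OB_0O^\top$ over $\mathcal G$. The matrix $\Xi_O=OB_0O^\top-\bar B_0$ commutes with $H_0+\bar B_0$. The curves $s\mapsto\exp(-H_0-\bar B_0-s\Xi_O)$ are thus geodesics from a common point, and their initial velocities average to zero. Geodesic convexity, followed by invariance, gives
$$\bar\Phi(H_0+\bar B_0)\le\int_{\mathcal G}\bar\Phi(H_0+OB_0O^\top)\,dO=\bar\Phi(H_0+B_0).$$
Apply this at $H_1'+B$. By (11), the same inequality holds for $\Phi(R'',\cdot)$ up to a negligible error. Replacing $R''$ by $R$ and $H_1'$ by $H_1$ proves (8). $\square$

### F. Proof of Theorem 1

**(i)** By equivariance, we may take $G$ as in Lemma A, with $\det G=1$. Let $N'=N+J^2mK\le(1+\mu)N$. We prove
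$$\mathbb E[d^2(\widehat G_0,G)]\le\mathcal B_{N'}(G)+C\rho^2e^{-cJ}\tag{12}$$
and
$$\mathcal B_{N'}(G)\le\mathcal R_N(G)+C\rho^2e^{-cJ}.\tag{13}$$
Together they bound the shape term in (1). The scale term has mean exactly $v_h/K$, so (i) follows.

*Proof of (12).* Condition on the $Z_k^0$. On $\mathcal E_0$, Proposition 1 applies with $S=S_0$ and $\Gamma=\bar wG$. Since $\mathcal F(S_0)$ is invariant under scaling, on $\mathcal E_0$ we have
$$d(\widehat G_0,G)\le\min_{A\in\mathcal F(S_0)}d(A,G)+\Delta,\qquad \mathbb E[\Delta\mathbf 1_{\mathcal E_0}]\le C\rho e^{-cJ},\tag{14}$$
where $\Delta=d(\widehat G_0,A^\star)+\sqrt p\,|\log\bar w|$.

Complete the $Kn_0$ columns of the $Z_k^0$ to $N'$ standard Gaussian columns, using independent new ones. Let $W=R^\top R$ be their sample covariance matrix, and write $W_0=R_0^\top R_0$. Then
$$\mathbb E\|W-W_1\|_F^2=p(p+1)\Big(\frac1{Kn_0}-\frac1{N'}\Big).$$
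With Proposition 2, this gives $\mathbb E\|W-W_0\|_F^2\le C\mu\rho^2$.

Apply Proposition 4 to $G^{1/2}WG^{1/2}$, with $1/\varepsilon=\lceil\mu^{-1/22}\rceil$. On $\mathcal E\cap\mathcal E_0$, Lemma A(b) bounds the means of $\|R-R_0\|_F$ and $\|\Theta(R)-\Theta(R_0)\|_F$ by $C\sqrt\mu\,\rho$. Lemma B then bounds the mean of $\|g(\Theta(R))-g(\Theta(R_0))\|_F$ by
$$C\rho\,(\sqrt\mu\,\varepsilon^{-9})^{1/2}\le C\varepsilon\rho .$$

By Lemma A(a), the minimum in (14) is at most $\Phi(R_0,g(\Theta(R_0)))$. Up to errors of mean $C\varepsilon\rho$, this is at most $\Phi(R,g(\Theta(R)))$, and hence at most $d(\widehat G_B,G)$. As $\varepsilon\le Ce^{-cJ}$,
$$\mathbb E\big[(d(\widehat G_0,G)-d(\widehat G_B,G))_+\mathbf 1_{\mathcal E\cap\mathcal E_0}\big]\le C\rho e^{-cJ}.$$

Clipping ensures that $d(\widehat G_0,G)\le d(S_0,G)+b\sqrt p$ always holds. On $\mathcal E\cap\mathcal E_0$ this is at most $C\rho$, so we can pass to squares using $u^2-v^2\le2u(u-v)_+$. By the fourth moment bound in Proposition 2, the complement contributes at most $C\rho^2p^{-1/4}$. This proves (12).

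*Proof of (13).* Given $N'$ Gaussian vectors, form $S$ from the first $N$, form the $C_{s,j}$ from $J^2$ groups of $mK$ others, and run Algorithm 1. By Proposition 1, (3) and (4), the same passage to squares shows that this estimator has risk at most $\mathcal R_N(G)+C\rho^2e^{-cJ}$. This holds at every point of the orbit of $G$, since $\mathcal R_N$ is constant there. The sample covariance matrix of the $N'$ vectors is sufficient, so the Bayes risk $\mathcal B_{N'}(G)$ is no larger.

**(ii)** Write $S_k=\tau_kS_k'$. The observations are a randomization of the sufficient statistic $\sum_kS_k'\sim\mathcal W(G,N)$. On the orbit, the determinant of the center is known. By (1), the loss $\delta^2$ of $\widetilde G$ is at least $\alpha$ times the loss $d^2$ of $\widetilde G$ rescaled to that determinant. Its average risk over the orbit is thus at least $\alpha\mathcal B_N(G)$, and (2) concludes. $\square$

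### G. Proofs of the corollaries

**Corollary 1.** Both distributions have $\alpha\le n/2$ and $\alpha/p+\beta\le n/(2p)$. The Wishart log-determinant has variance at most $Cp/n$. The $t$-Wishart adds $p^2\operatorname{var}(\log\chi_\nu^2)\le p^2(2/\nu+4/\nu^2)$, and it also satisfies $\alpha/p+\beta\le\nu/(2p^2)$. Hence $v_h\le C$. An equivariant estimator has constant risk on each orbit, and an invariant set is a union of orbits. Both claims follow from Theorem 1. $\square$

**Corollary 2.** Algorithm 2 is orthogonally equivariant in law, so $\check G$ is equivariant. It therefore commutes with the reflections that fix $S$, and lies in $\mathcal F(S)$. Geodesic convexity gives $\mathbb E[d^2(\check G,G)]\le\mathbb E[d^2(\widehat G,G)]$. The Hessian bound in (G2), applied on $\mathcal F(S)$, gives
$$d^2(\check G,A^\star)\le d^2(\check G,G)-d^2(A^\star,G).$$
Take expectations and use Theorem 1(i), with $\delta^2=\frac n2d^2$. $\square$

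### H. Proof of Proposition 5

We use the notation of Section E with $N'=N$. When $\|\log W\|\le b$, the oracle lies in $[-b,b]^p$, as in Section B. By (9), its error is the Frobenius norm of the off-diagonal part of $M$, up to $O(\omega\rho)$. Since $\mathbb E\|M-I\|_F^2=p(p+1)/N$, (3) and (4) give
$$\mathcal R_N(G)=(1+o(1))\rho^2-\mathbb E\sum_i(M_{ii}-1)^2.$$
This proves the first claim.

Suppose that the intervals of length $\omega$ contain uniformly $o(p)$ of the $x_i$. For fixed $\varepsilon$, all cells are eventually light and $\omega\le\varepsilon$. Moreover, $\sum_i(M_{ii}-1)^2\le\|\sum_zP_zXP_z\|_F^2$. By (7) and (10), its mean is at most $(C\varepsilon^2+o(1))\rho^2$. Since $\varepsilon$ is arbitrary, the ratio tends to $1$.

Conversely, suppose that along a subsequence some interval of length $\omega$ contains at least $ap$ of the $x_i$, with $a>0$ fixed. Enlarge it by $b$ on each side. When $e^{-b}G\preceq S\preceq e^bG$, the enlarged interval contains at least $ap$ of the $t_i$. Let $\chi$ increase linearly from $0$ to $1$ on it and be constant on each side.

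The joint density of $(t,U)$ is proportional to
$$\exp\Big(\frac N2\sum_i(t_i-e^{t_i}A_{ii})\Big)\prod_{i<j}\Big|\sinh\frac{t_i-t_j}2\Big| .$$
Integration by parts in $t$ gives the Stein–Haff identity
$$N\,\mathbb E\sum_i\chi(t_i)(M_{ii}-1)=\mathbb E\Big[2\sum_i\chi'(t_i)+\sum_{i<j}\big(\chi(t_i)-\chi(t_j)\big)\coth\frac{t_i-t_j}2\Big].$$
All terms on the right are nonnegative, and each pair in the enlarged interval contributes at least $c/\omega$. The right side is thus at least $ca^2p^2/\omega$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_i(M_{ii}-1)^2\ge ca^4\rho^2$, so the ratio does not tend to $1$. $\square$

## References

1. S. T. Smith, Covariance, subspace, and intrinsic Cramér–Rao bounds, *IEEE Trans. Signal Process.* 53 (2005).
2. I. Ayadi, F. Bouchard, F. Pascal, Elliptical Wishart distributions: information geometry, maximum likelihood estimator, performance analysis and statistical learning, arXiv:2411.02726.
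3. M. Tiomoko, F. Bouchard, G. Ginolhac, R. Couillet, Random matrix improved covariance estimation for a large class of metrics, *ICML* (2019).
4. C. Stein, Lectures on the theory of estimation of many parameters, *J. Soviet Math.* 34 (1986).
5. O. Ledoit, S. Péché, Eigenvectors of some large sample covariance matrix ensembles, *Probab. Theory Related Fields* 151 (2011).
6. O. Ledoit, M. Wolf, Optimal estimation of a large-dimensional covariance matrix under Stein's loss, *Bernoulli* 24 (2018).
7. O. Ledoit, M. Wolf, Shrinkage estimation of large covariance matrices: keep it simple, statistician?, *J. Multivariate Anal.* 186 (2021).
8. X. Ding, Y. Li, F. Yang, Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices, arXiv:2404.14751.
9. Z. Lin, G. Pan, Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators, arXiv:2404.18173.
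10. D. Donoho, M. Gavish, I. Johnstone, Optimal shrinkage of eigenvalues in the spiked covariance model, *Ann. Statist.* 46 (2018).
11. F. Bouchard, A. Mian, M. Tiomoko, G. Ginolhac, F. Pascal, Random matrix theory improved Fréchet mean of symmetric positive definite matrices, *ICML* (2024).
12. C. Lam, Nonparametric eigenvalue-regularized precision or covariance matrix estimator, *Ann. Statist.* 44 (2016).
13. W. Kong, G. Valiant, Spectrum estimation from samples, *Ann. Statist.* 45 (2017).
14. A. Dharamshi et al., Thinning a Wishart random matrix, preprint (2025).
15. P. E. Jupp, A van Trees inequality for estimators on manifolds, *J. Multivariate Anal.* 101 (2010).
16. M. Wahl, Van Trees inequality, group equivariance, and estimation of principal subspaces, preprint (2021).
17. D. Yekutieli, D. Xiang, J. Wallin, M. Bogdan, Hierarchical Bayesian estimation of covariance matrices, arXiv:2606.24751.
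18. I. Ayadi, F. Bouchard, F. Pascal, On Elliptical and Inverse Elliptical Wishart distributions, arXiv:2404.17468.
19. R. Bhatia, *Positive Definite Matrices*, Princeton University Press (2007).
20. D. A. Bini, B. Iannazzo, Computing the Karcher mean of symmetric positive definite matrices, *Linear Algebra Appl.* 438 (2013).
21. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. I (2001).
22. N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).
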